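\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\law}{\stackrel{\mathrm{law}}{=}}

\title{Self-decomposability of hitting times of Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the hitting time of a level by a Bessel process of dimension $\delta>0$, started below that level, is self-decomposable. There is a critical dimension $\delta_*\in(1,4/3)$. For $\delta\ge\delta_*$ every starting point gives a self-decomposable law, while for $\delta<\delta_*$ exactly the points up to a critical one do. We also prove that the exit time of a $d$-dimensional Brownian motion from a ball, started at the centre, is self-decomposable exactly once for $d=1$, exactly twice for $d=2,3,4$, and exactly three times for all $d\ge5$.
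\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Bessel process, hitting times, self-decomposability, Urbanik classes.\\
\textbf{MSC 2020 Classification:} 60E07, 60J60, 33C10.

\section{Introduction}

Consider a Bessel process $X_t$, $t\ge0$, of dimension $\delta>0$ and index $\nu=\delta/2-1$. This is the diffusion on $[0,\infty)$ with generator $\frac12\partial_x^2+\frac{\delta-1}{2x}\partial_x$, instantaneously reflected at $0$ if $\delta<2$. Fix $c>0$ and $\rho\in[0,1)$, start the process at $x_0=\rho c$, and put
\[
\tau^c_\rho:=\inf\{t\ge0:X_t=c\}.
\]
For integer $\delta$ this is the exit time of a Brownian motion from a ball.

The law of $\tau_0^c$ in integer dimensions goes back to Ciesielski and Taylor \cite{CT62}. In general, Kent \cite{Ken80} showed that
\begin{equation}\label{eq:kent}
\tau^c_\rho\law\sum_{n\ge1}\frac{2c^2}{j_{\nu,n}^2}\,\kappa_n\theta_n .
\end{equation}
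Here $j_{\nu,1}<j_{\nu,2}<\ldots$ are the positive zeros of $J_\nu$, the $\theta_n$ are standard exponential variables, the $\kappa_n$ are $0$--$1$ variables with $\PP(\kappa_n=0)=\rho^2$, and all these variables are independent. Bednorz and {\L}ochowski \cite{BL21} used the fact that the $\kappa_n$ have a common law to estimate the moments and tails of $\tau^c_\rho$ up to universal constants.

This common law has another consequence. If $\theta_n'$ is an independent copy of $\theta_n$, then $\rho^2\theta_n'+\kappa_n\theta_n$ is again standard exponential. Hence
\begin{equation}\label{eq:sd}
\tau^c_0\law\rho^2\tau^c_0+\tau^c_\rho ,
\end{equation}
with independent summands. Recall that $Y$ is \emph{self-decomposable} if for each $b\in(0,1)$ one has $Y\law bY+Y_b$ with $Y_b$ independent of $Y$. Thus $\tau_0^c$ is self-decomposable, and the variables studied in \cite{BL21} are its remainders. We ask whether these remainders are themselves self-decomposable, and how many times the decomposition can be repeated.

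The second question is expressed by the classes of Urbanik \cite{Urb72}, see also \cite{Sat80}. Let $L_{-1}$ be the class of infinitely divisible laws. For $m\ge0$ let $L_m$ consist of the self-decomposable laws all of whose remainders belong to $L_{m-1}$. Then $L_0$ is the class of all self-decomposable laws, and the members of $L_m$ are called $m+1$ times self-decomposable.

The infinite divisibility of $\tau^c_\rho$ is classical \cite{Ken78,IK79}. Yamazato \cite{Yam90} found a factorisation valid for all diffusion hitting times, from which Jedidi and Simon \cite{JS15} deduced that the density of $\tau^c_\rho$ is bell-shaped. More is known for the start at the origin. The variable $\tau_0^c$ is a generalized gamma convolution in the sense of \cite{Bon92}, a fact used recently in \cite{Cla26}. Its background driving L\'evy process was identified by Jeanblanc, Pitman and Yor \cite{JPY02}, and the cases $\delta=1,3$ are treated in detail in \cite{PY03}. The result closest to ours is due to Jurek \cite{Jur23}, who showed that the characteristic functions $1/\cosh t$ and $t/\sinh t$ belong to $L_2\setminus L_3$. They describe an independent Brownian motion evaluated at $\tau^1_0$ for $\delta=1,3$. As we shall see, the hitting times themselves lie in different classes. We have not found either of our questions in the literature.

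In this paper we answer the first question for all $\delta$ and $\rho$ (Theorem \ref{thm:sd}). There is a number $\delta_*\in(1,4/3)$, and for each $\delta<\delta_*$ a number $\rho_*(\delta)\in(0,1)$, such that
\[
\tau^c_\rho\text{ is self-decomposable}\quad\Longleftrightarrow\quad \delta\ge\delta_*\ \text{ or }\ \rho\le\rho_*(\delta).
\]
The usual route through generalized gamma convolutions is not available, because for $\rho>0$ the variable $\tau^c_\rho$ is one only in countably many cases (Proposition \ref{prop:ggc}).

We answer the second question for all $\delta\notin(4,5)$, and so for Brownian motion in every dimension (Theorem \ref{thm:urb}):
\[
\tau^c_0\in
\begin{cases}
L_0\setminus L_1&\text{if }0<\delta<\delta_*,\\
L_1\setminus L_2&\text{if }\delta_*\le\delta\le4,\\
L_2\setminus L_3&\text{if }\delta\ge5.
\end{cases}
\]
For $4<\delta<5$ we prove that $\tau_0^c\in L_1\setminus L_3$, but we do not decide whether $\tau^c_0\in L_2$.

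The proofs rest on two facts about Bessel zeros. The first is that $t^{3/2}\sum_nj_{\nu,n}^2\exp(-j_{\nu,n}^2t)$ is nonincreasing and log-concave in $t$ when $\nu>1/2$. The second is that, as $\nu$ grows, the squared zeros move along a concave vector field. At the four dimensions $1$, $4/3$, $4$ and $5$ we also need a few values of elementary functions, which are given in the text.

The paper is arranged as follows. Section \ref{sec:sd} deals with self-decomposability. We first reduce both questions to the signs of certain exponential sums (Subsection \ref{ss:levy}), then prove inequalities between these sums (Subsection \ref{ss:ineq}), and finally find the critical dimension (Subsection \ref{ss:crit}). Section \ref{sec:mult} deals with the higher classes. It contains the negative results (Subsection \ref{ss:neg}), the positive result for $\delta\ge5$ (Subsection \ref{ss:pos}), and the consequences for Brownian motion (Subsection \ref{ss:bm}).

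\section{Self-decomposability of hitting times $\tau^c_\rho$ of Bessel processes}\label{sec:sd}

In this section we find all pairs $(\delta,\rho)$ for which $\tau^c_\rho\in L_0$. The classes $L_m$ are invariant under scaling, so we work with $T_\rho=\tau^c_\rho/(2c^2)$. We write
\[
\lambda_n=\lambda_n(\nu)=j_{\nu,n}^2,\qquad r_n=r_n(\nu)=\lambda_n/\lambda_1,\qquad \gamma=\nu^2-\tfrac14 .
\]
By Sturm's comparison theorem, the gaps $j_{\nu,n+1}-j_{\nu,n}$ are larger than $\pi$ if $\gamma>0$ and smaller than $\pi$ if $\gamma<0$.

\subsection{The L\'evy measure of $\tau^c_\rho$ and a criterion for the Urbanik classes}\label{ss:levy}

Let
\[
\Psi(s)=\prod_{n\ge1}(1+s/\lambda_n)=\Gamma(\nu+1)(2/\sqrt s)^{\nu}I_\nu(\sqrt s).
\]
Put $D=-t\frac{\mathrm d}{\mathrm dt}$ and $g_m(t)=D^me^{-t}$, and define
\[
S_m(t)=\sum_{n\ge1}g_m(\lambda_nt),\qquad t>0,
\]
so that $S_{m+1}=DS_m$. Explicitly, $g_0(v)=e^{-v}$ and
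\begin{align*}
g_1(v)&=ve^{-v},& g_2(v)&=v(v-1)e^{-v},\\
g_3(v)&=v(v^2-3v+1)e^{-v},& g_4(v)&=v(v^3-6v^2+7v-1)e^{-v}.
\end{align*}
The positive zeros of $g_3$ are $v_\pm=(3\pm\sqrt5)/2$. Thus $g_2$ decreases on $[0,v_-]$, increases on $[v_-,v_+]$ and decreases on $[v_+,\infty)$. The cubic factor of $g_4$ has signs $-,+,-,+$ at $0,\frac12,2,\frac92$, so it has exactly two zeros $w_-<w_+$ in $[\frac12,\infty)$, and $w_+<\frac92$. Thus $g_3$ decreases on $[\frac12,w_-]$, increases on $[w_-,w_+]$ and decreases on $[w_+,\infty)$.

By \eqref{eq:kent} and Frullani's integral,
\begin{equation}\label{eq:LT}
\E e^{-sT_\rho}=\frac{\Psi(\rho^2s)}{\Psi(s)}=\exp\Big(-\int_0^\infty(1-e^{-st})\frac{k(t)}{t}\dd t\Big),
\end{equation}
where $k(t)=S_0(t)-S_0(t/\rho^2)$ for $\rho>0$ and $k=S_0$ for $\rho=0$. The next lemma is the standard description of $L_m$ \cite{Urb72,Sat80}, written for these laws.

\begin{lemma}\label{lem:crit}
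Let $m\ge0$.
\begin{enumerate}
\item[(i)] $T_0\in L_m$ if and only if $S_{m+1}\ge0$ on $(0,\infty)$.
\item[(ii)] For $\rho>0$, $T_\rho\in L_m$ if and only if $S_{m+1}(t)\ge S_{m+1}(t/\rho^2)$ for all $t>0$.
\item[(iii)] If $T_\rho\in L_m$ for some $\rho$, then $T_0\in L_m$. Moreover, $T_\rho\in L_m$ for all $\rho$ if and only if $T_0\in L_{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be any finite linear combination of dilations of $S_0$. We claim that the right side of \eqref{eq:LT} is the Laplace transform of a law in $L_m$ exactly when $D^{m+1}k\ge0$. For $m=-1$ this is the uniqueness of the L\'evy measure. Let $m\ge0$. The remainder of order $b$ corresponds to $k(t)-k(t/b)$. By induction, all remainders belong to $L_{m-1}$ exactly when $D^mk$ is nonincreasing, that is, when $D^{m+1}k\ge0$. This condition also gives $k\ge0$, since all $D^ik$ vanish at infinity. The claim follows, and with it (i) and (ii).

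Iterating the inequality in (ii) gives $S_{m+1}(t)\ge S_{m+1}(t/\rho^{2i})\to0$ as $i\to\infty$. This proves the first part of (iii). The second part is \eqref{eq:sd}.
\end{proof}

A law of the form \eqref{eq:LT} is a generalized gamma convolution exactly when $k$ is completely monotone \cite{Bon92}. Away from the origin this rarely happens.

\begin{proposition}\label{prop:ggc}
For $\rho\in(0,1)$, the variable $\tau^c_\rho$ is a generalized gamma convolution if and only if either $\delta=3$ and $1/\rho$ is an integer, or $\delta=1$ and $1/\rho$ is an odd integer.
\end{proposition}

\begin{proof}
Put $q=1/\rho$. By the uniqueness of Laplace transforms, $k$ is completely monotone exactly when for each $n$ there is $l_n$ with $qj_{\nu,n}=j_{\nu,l_n}$. Assume this. McMahon's expansion \cite[10.21.19]{DLMF} reads
\[
j_{\nu,n}=\beta_n-\frac{\gamma}{2\beta_n}+O(n^{-3}),\qquad\beta_n=\Big(n+\frac\nu2-\frac14\Big)\pi .
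\]
It gives $l_{n+1}-l_n\to q$, so $q$ is an integer and $l_n-qn$ is eventually constant. Then $q\beta_n-\beta_{l_n}$ is eventually constant and tends to $0$, so it eventually vanishes. Comparing the terms of order $1/n$ we get $q\gamma=\gamma/q$, hence $\nu=\pm1/2$. It remains to recall that $j_{1/2,n}=n\pi$ and $j_{-1/2,n}=(2n-1)\pi/2$.
\end{proof}

\subsection{Squared Laplace transform technique and inequalities between the sums $S_m$}\label{ss:ineq}

Throughout this subsection $\nu>1/2$. We shall write certain combinations of the sums $S_m$ as integrals of positive functions.

Let $f_x$ be the density of $T_x$, $0<x<1$. Let $p_t(x,y)$ be the transition density of the process $X_{2t}$ killed at $1$, with respect to $y^{2\nu+1}\dd y$. Both are positive, and they have the classical expansions (see \cite{Ken80} for the second one)
\[
p_t(x,y)=\frac{2}{(xy)^{\nu}}\sum_{n\ge1}\frac{J_\nu(j_{\nu,n}x)J_\nu(j_{\nu,n}y)}{J_{\nu+1}(j_{\nu,n})^2}e^{-\lambda_nt},\qquad
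f_x(t)=\frac{2}{x^{\nu}}\sum_{n\ge1}\frac{j_{\nu,n}J_\nu(j_{\nu,n}x)}{J_{\nu+1}(j_{\nu,n})}e^{-\lambda_nt}.
\]
In particular $f_x(t)=\lim_{y\uparrow1}p_t(x,y)/(1-y)$, and by orthogonality
\begin{equation}\label{eq:orth}
\int_0^1x^{2\nu+1}f_x(t_1)f_x(t_2)\dd x=2\sum_{n\ge1}\lambda_ne^{-\lambda_n(t_1+t_2)}.
\end{equation}
For $l<2\nu+2$ define the nonnegative integrable function
\[
M_l(t)=\int_0^1x^{2\nu+1-l}(f_x*f_x)(t)\dd x .
\]
By \eqref{eq:orth}, $M_0=2S_1$.

Fix $s>0$ and let $\varphi(x)=x^{\nu+1/2}\Psi(x^2s)/\Psi(s)$ and $F=\varphi^2$. By \eqref{eq:LT}, the Laplace transform of $M_l$ is $\widehat M_l(s)=\int_0^1x^{-l}F(x)\dd x$. Bessel's equation says that $\varphi''=(s+\gamma x^{-2})\varphi$, and therefore
\begin{equation}\label{eq:third}
F'''=4(s+\gamma x^{-2})F'-4\gamma x^{-3}F .
\end{equation}
At $x=1$ we have $F=1$, $F'=2\omega$ and $F''=2\omega^2+2(s+\gamma)$, where
\[
\omega=\varphi'(1)=\nu+\tfrac12+2s\Psi'(s)/\Psi(s)=\nu+\tfrac12+2s\widehat S_0(s).
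\]
Multiply \eqref{eq:third} by $x^{-a}$, with $a<2\nu-1$, and integrate by parts over $(0,1)$. There are no boundary terms at $0$, since $F^{(i)}(x)=O(x^{2\nu+1-i})$. We obtain a version of Schafheitlin's reduction formula \cite[\S5.14]{Wat44}:
\[
2(\omega^2-s-\gamma)+2a\omega+a(a+1)=4as\widehat M_{a+1}+(a+1)\big(4\gamma-a(a+2)\big)\widehat M_{a+3}.
\]
The case $a=0$ gives $\omega^2-s-\gamma=2\gamma\widehat M_3$. Substituting this in the cases $a=-1$ and $a=2$ we get
\[
2\gamma\widehat M_3=\omega-2s\widehat M_0,\qquad 3(\gamma-2)\widehat M_5=\gamma\widehat M_3+\omega+\tfrac32-2s\widehat M_3,
\]
where the second identity requires $\nu>3/2$.

We invert these transforms in the sense of distributions and restrict to $t>0$. Constants disappear, multiplication by $s$ becomes differentiation, and $\omega$ becomes $2S_0'=-2S_1/t$. The first identity gives, almost everywhere,
\begin{equation}\label{eq:M3}
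\gamma tM_3=2S_2-S_1 .
\end{equation}
Hence $\gamma t^2M_3'=-(2S_3+S_2-S_1)$, and for $\nu>3/2$ the second identity gives
\begin{equation}\label{eq:M5}
3\gamma(\gamma-2)t^2M_5=4S_3-2(S_1-S_2)-\gamma t(3S_1-2S_2).
\end{equation}
These two formulas lead to the following result.

\begin{proposition}\label{prop:ineq}
\begin{enumerate}
\item[(i)] Let $\nu>1/2$ and define $\eta$ by
\[
\frac{S_2(t)}{S_1(t)}=\frac12+t\eta(t).
\]
Then $\eta$ is nondecreasing and $0\le\eta\le\lambda_1$.
\item[(ii)] Let $\nu\ge3/2$. If $S_2(t)\le S_1(t)$, then $S_3(t)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:M3} and \eqref{eq:orth}, for almost every $t$,
\begin{equation}\label{eq:eta}
\eta(t)=\gamma\frac{M_3(t)}{M_0(t)}=\gamma\int_0^1R\big(\xi t,(1-\xi)t\big)\dd\xi ,
\end{equation}
where $R(t_1,t_2)$ is the mean of $x^{-3}$ under the probability measure on $(0,1)$ proportional to $x^{2\nu+1}f_x(t_1)f_x(t_2)\dd x$.

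For $t,h>0$ the ratio $f_x(t+h)/f_x(t)$ is nonincreasing in $x$. This is a known property of first passage densities, cf.\ \cite{Kar64}, and we recall the argument. By the Karlin--McGregor theorem \cite{KM59},
\[
p_t(x,y)p_t(x',y')\ge p_t(x,y')p_t(x',y)\qquad\text{for }x<x',\ y<y'.
\]
Dividing by $1-y'$ and letting $y'\uparrow1$ shows that $p_t(x,y)/f_x(t)$ is nonincreasing in $x$. Now use $f_x(t+h)=\int_0^1p_t(x,y)f_y(h)y^{2\nu+1}\dd y$.

Thus an increase of $t_1$ or $t_2$ multiplies the measure defining $R$ by a nonincreasing function. Since $x^{-3}$ is decreasing, Chebyshev's integral inequality shows that $R$ is nondecreasing in each variable. By \eqref{eq:eta} and continuity, $\eta$ is nonnegative and nondecreasing. Its limit at infinity is $\lambda_1$, because the first terms of $S_1$ and $S_2$ dominate there.

(ii) For $\nu>3/2$ we have $\gamma>2$, so \eqref{eq:M5} yields
\[
4S_3\ge2(S_1-S_2)+\gamma t(3S_1-2S_2).
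\]
By continuity this holds for all $t>0$, and also for $\nu=3/2$. If $S_2\le S_1$, the right side is at least $\gamma tS_1>0$.
\end{proof}

\begin{remark}
Since $\eta=-(\log(\sqrt t\,S_1))'$, part (i) contains the monotonicity and log-concavity announced in the Introduction.
\end{remark}

\subsection{The critical dimension and the critical starting point}\label{ss:crit}

Proposition \ref{prop:ineq}(i) gives $S_2>0$, and so settles the first question, for $\delta>3$. To reach smaller dimensions we study how the zeros depend on $\nu$.

\subsubsection{Auxiliary lemmas}

Part (ii) of the next lemma is a well-known consequence of Watson's formula, and part (i) combines that formula with two classical integrals.

\begin{lemma}\label{lem:flow}
Let $\nu>-1$.
\begin{enumerate}
\item[(i)] For every $n$ we have $\mathrm d\lambda_n/\mathrm d\nu=V_\nu(\lambda_n)$, where
\[
V_\nu(\lambda)=4\int_0^\infty\frac{\lambda}{x^2+\lambda}\,xI_\nu(x)K_\nu(x)\dd x .
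\]
The function $V_\nu$ is strictly concave on $[0,\infty)$ and $V_\nu(0)=0$.
\item[(ii)] For $n\ge2$ the ratio $r_n(\nu)$ is strictly decreasing in $\nu$.
\item[(iii)] There is an increasing concave bijection $\Phi$ of $[0,\infty)$ with $\Phi(j_{1,n}^2)=\lambda_{n+1}(\nu)$ for all $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Watson's formula \cite[\S15.6]{Wat44} states that
\[
\frac{\mathrm d\lambda_n}{\mathrm d\nu}=4\lambda_n\int_0^\infty K_0\big(2\sqrt{\lambda_n}\sinh y\big)e^{-2\nu y}\dd y .
\]
For $\nu>0$ and $a,\lambda,x>0$ we have \cite[10.22.46 and 10.32.16]{DLMF}
\[
K_0(a\sqrt\lambda)=\int_0^\infty\frac{xJ_0(ax)}{x^2+\lambda}\dd x,\qquad I_\nu(x)K_\nu(x)=\int_0^\infty J_0(2x\sinh y)e^{-2\nu y}\dd y .
\]
Since $|J_0(z)|\le z^{-1/2}$ for $z>0$, Fubini's theorem applies and gives
\[
\int_0^\infty K_0\big(2\sqrt{\lambda}\sinh y\big)e^{-2\nu y}\dd y=\int_0^\infty\frac{xI_\nu(x)K_\nu(x)}{x^2+\lambda}\dd x .
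\]
Both sides are holomorphic in $\operatorname{Re}\nu>-1$, so the identity holds for all $\nu>-1$. Strict concavity follows from $I_\nu K_\nu>0$.

(ii) The derivative of $\log r_n$ equals $V_\nu(\lambda_n)/\lambda_n-V_\nu(\lambda_1)/\lambda_1<0$.

(iii) By (i), the quantity
\[
\frac{\mathrm d}{\mathrm d\nu}\log(\lambda_{n+1}-\lambda_n)=\frac{V_\nu(\lambda_{n+1})-V_\nu(\lambda_n)}{\lambda_{n+1}-\lambda_n}
\]
decreases with $n$. Integrating, we see that for $-1<\mu<\nu$ the polygonal line with vertices $(\lambda_n(\mu),\lambda_n(\nu))$, $n\ge1$, is concave. As $\mu\downarrow-1$ we have $z^{-\mu}J_\mu(z)\to-zJ_1(z)$ locally uniformly, so $\lambda_1(\mu)\to0$ and $\lambda_{n+1}(\mu)\to j_{1,n}^2$. Hence the polygonal line through $(0,\lambda_1(\nu))$ and the points $(j_{1,n}^2,\lambda_{n+1}(\nu))$ is concave. It stays concave when its first vertex is lowered to $(0,0)$.
\end{proof}

The second lemma deals with small times in all dimensions at once. The idea is to set the first term of $S_2$ aside and to compare the others with the case $\nu=1$, where Proposition \ref{prop:ineq} applies.

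\begin{lemma}\label{lem:small}
If $\nu>-1$ and $0<\lambda_2t\le4$, then $S_2(t)>0$.
\end{lemma}

\begin{proof}
We have $\min_{v\ge0}g_2(v)=g_2(v_-)=-0.1611\ldots$, while $g_2(3/2)=0.1673\ldots$ and $g_2(4)=0.2197\ldots$. It is therefore enough to prove that
\[
\Sigma:=\sum_{n\ge2}g_2(\lambda_nt)\ge g_2(3/2).
\]
If $\lambda_2t\in[3/2,4]$, then all terms of $\Sigma$ are positive and the first one is large enough.

Suppose that $\lambda_2t<3/2$. Take $\Phi$ from Lemma \ref{lem:flow}(iii), and let $\ell(\lambda)=B+A\lambda$ be the line which meets the graph of $t\Phi$ at the heights $v_-$ and $v_+$. Then $A>0$ and $0\le B<v_-$. By concavity, at each $\lambda\ge0$ one of the following holds:
\begin{equation}\label{eq:chord}
t\Phi\le\ell\le v_-,\qquad v_-\le\ell\le t\Phi\le v_+,\qquad v_+\le t\Phi\le\ell .
\end{equation}
In each case $g_2(t\Phi)\ge g_2(\ell)$. Let $\widetilde S_m$ denote the sums $S_m$ for the index $1$. Proposition \ref{prop:ineq}(i) gives $2\widetilde S_2\ge\widetilde S_1$, and so
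\[
\Sigma\ge\sum_{n\ge1}g_2(B+Aj_{1,n}^2)=e^{-B}\big[\widetilde S_2+B(2\widetilde S_1-\widetilde S_0)+B^2\widetilde S_0\big](A)\ge e^{-B}G(A),
\]
where $G=\frac12\widetilde S_1+B(2\widetilde S_1-\widetilde S_0)+B^2\widetilde S_0$. The same inequality shows that $DG\ge0$, so $G$ is nonincreasing.

By \eqref{eq:chord}, $\ell(j_{1,1}^2)\le\max(v_-,\lambda_2t)<3/2$. Hence $A<A':=(3/2-B)/j_{1,1}^2$. Put $z_n=A'j_{1,n}^2$, so that $z_n\ge z_1=3/2-B>1$. Keeping only the first term of a sum of positive terms, we get
\[
G(A)\ge G(A')=\sum_{n\ge1}\Big(\frac{z_n}2+B(2z_n-1)+B^2\Big)e^{-z_n}\ge\Big(\frac34+\frac32B-B^2\Big)e^{B-3/2}.
\]
Therefore $\Sigma\ge\frac34e^{-3/2}=g_2(3/2)$.
\end{proof}

\subsubsection{Application to hitting times}

We can now answer the first question.

\begin{theorem}\label{thm:sd}
There is $\delta_*\in(1,4/3)$ with the following properties.
\begin{itemize}
\item If $\delta\ge\delta_*$, then $\tau^c_\rho$ is self-decomposable for every $\rho\in[0,1)$.
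\item If $0<\delta<\delta_*$, then there is $\rho_*(\delta)\in(0,1)$ such that $\tau^c_\rho$ is self-decomposable if and only if $\rho\le\rho_*(\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $u=\lambda_1t$ and $\chi_r(u)=r(ru-1)e^{-(r-1)u}$. Then
\begin{equation}\label{eq:S2}
S_2(t)=\sum_{n\ge1}g_2(r_nu)=ue^{-u}\Big(u-1+\sum_{n\ge2}\chi_{r_n}(u)\Big).
\end{equation}
For $r>3$ the function $\chi_r$ is convex on $[4/r,\infty)$, because
\[
\chi_r''(u)=r(r-1)\big((r-1)(ru-1)-2r\big)e^{-(r-1)u}.
\]
By Lemma \ref{lem:small} and the sign of $g_2$,
\begin{equation}\label{eq:window}
S_2(t)<0\quad\Longrightarrow\quad 4/r_2<u<1 .
\end{equation}

\emph{The critical dimension.} Let $\mathcal B$ be the set of $\nu>-1$ for which $S_2$ takes a negative value. It is open. Suppose that the sum \eqref{eq:S2} is negative for some $\nu$ and $u$. By \eqref{eq:window}, all $r_nu$ with $n\ge2$ lie in $(4,\infty)$, where $g_2$ decreases. By Lemma \ref{lem:flow}(ii) the sum remains negative when $\nu$ is lowered and $u$ is kept fixed.

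For $\nu=-1/2$ we have $r_n=(2n-1)^2$. At $u=3/4$ the first term of the sum is less than $-0.088$, the second is less than $0.046$, and the others add up to less than $0.001$. Hence $\mathcal B=(-1,\nu_*)$ for some $\nu_*\in(-1/2,\infty]$.

Next we show that $r_2(\nu)<7.3$ implies $\nu\notin\mathcal B$. Suppose that $r_2<7.3$ and $S_2(t)<0$. By \eqref{eq:window}, $1/2<4/7.3<u<1$ and
\[
S_2(t)\ge g_2(u)+g_2(7.3u)=ue^{-u}\big(u-1+\chi_{7.3}(u)\big).
\]
We have $\chi_{7.3}(5/6)=0.1947\ldots$ and $\chi_{7.3}'(5/6)=-0.947\ldots$. By convexity the last bracket is at least $0.028-0.053|u-5/6|>0$, a contradiction.

Take $\nu=-1/3$. Rayleigh's formula $\sum_n j_{\nu,n}^{-4}=1/(16(\nu+1)^2(\nu+2))$ \cite[\S15.51]{Wat44} gives $j_{\nu,1}^4>320/27$, so $j_{\nu,1}>1.855$. Also $j_{\nu,2}<j_{\nu,1}+\pi$. Thus $r_2<(1+\pi/1.855)^2<7.3$, and the same holds for nearby $\nu$. Hence $\nu_*<-1/3$.

We set $\delta_*=2(\nu_*+1)\in(1,4/3)$. For $\delta\ge\delta_*$ we have $S_2\ge0$, and the first assertion follows from Lemma \ref{lem:crit}.

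\emph{The critical starting point.} Let $\nu<\nu_*$. Then $r_2>r_2(1/2)=4$, so the bracket in \eqref{eq:S2} is convex on $[4/r_2,\infty)$. Together with \eqref{eq:window}, this shows that $\{S_2<0\}$ is an interval $(t_1,t_2)$ with $0<t_1<t_2<\infty$. Thus $S_1$ is nonincreasing on $(0,t_1]$, strictly increasing on $[t_1,t_2]$, and nonincreasing on $[t_2,\infty)$.

By Lemma \ref{lem:crit}(ii), for $\rho>0$ the variable $T_\rho$ fails to be self-decomposable exactly when $\rho^{-2}$ belongs to the open set
\[
H=\{t'/t:\ 0<t<t',\ S_1(t)<S_1(t')\}.
\]
Clearly $H\supset(1,t_2/t_1]$. Every pair $t,t'$ in the definition of $H$ satisfies $t<t_2$ and $t'>t_1$. We can move $t$ up to $\max(t,t_1)$ and $t'$ down to $\min(t',t_2)$ without violating $S_1(t)<S_1(t')$. The ratio $t'/t$ then moves continuously into $(1,t_2/t_1]$. Hence $H$ is an interval $(1,h_*)$.

Every such pair also satisfies $S_1(t)<S_1(t_2)$ and $S_1(t')>S_1(t_1)>0$. We have $S_1(\infty)=0$, and $S_1(0+)=\infty$ because $j_{\nu,n}\sim\pi n$. So $t$ is bounded away from $0$ and $t'$ is bounded. Therefore $h_*<\infty$, and we take $\rho_*(\delta)=h_*^{-1/2}$.
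\end{proof}

\begin{remark}
Numerical evaluation of the first few terms of $S_2$ and $S_1$ suggests that $\delta_*\approx1.24$ and $\rho_*(1)\approx0.59$. These approximate values are neither proved nor used here.
\end{remark}

\section{Multiple self-decomposability of hitting times $\tau^c_\rho$ of Bessel processes}\label{sec:mult}

In this section we study the classes $L_2$ and $L_3$, that is, the signs of $S_3$ and $S_4$. We first show that $S_3$ takes negative values for $\delta\le4$ and that $S_4$ does so for every $\delta$. We then prove that $S_3$ is positive for $\delta=5$, and carry this to all larger dimensions with the help of Lemma \ref{lem:flow}. As before, $u=\lambda_1t$.

\subsection{Log-concavity and upper bounds for the number of decompositions}\label{ss:neg}

\begin{proposition}\label{prop:neg}
Let $\rho\in[0,1)$. If $0<\delta\le4$, then $\tau^c_\rho\notin L_2$. For every $\delta>0$, $\tau^c_\rho\notin L_3$.
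\end{proposition}

\begin{proof}
By Lemma \ref{lem:crit}(iii) it suffices to consider $\rho=0$.

Let $\nu\le1$. The gaps between the zeros of $J_1$ exceed $\pi$, and $j_{1,1}=3.83\ldots$. By Lemma \ref{lem:flow}(ii), $r_n(\nu)\ge r_n(1)\ge(1+0.8(n-1))^2$. Since $g_3$ decreases on $[9/2,\infty)$, at $u=2$ we get
\[
S_3\le g_3(2)+g_3(6.48)+\sum_{n\ge3}g_3\big(2(0.8n+0.2)^2\big)<-0.27+0.24+0.01<0 .
\]
So $T_0\notin L_2$, and in particular $T_0\notin L_3$.

Now let $\nu>1$ and suppose that $S_4\ge0$. Integrating from infinity we have
\[
S_{3-i}(t)=\int_0^\infty\frac{h^i}{i!}S_4(te^h)\dd h,\qquad i=0,1,2 .
\]
The Cauchy--Schwarz inequality gives $S_2^2<2S_1S_3$. It is strict because $S_4$ is positive near infinity. For $P=S_2/S_1$ this means that
\[
tP'=P^2-S_3/S_1<P^2/2 .
\]
On the other hand, by Proposition \ref{prop:ineq}(i), $P=\frac12+t\eta$ with $\eta$ nondecreasing, so
\[
tP'\ge t\eta=P-\tfrac12 .
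\]
The two inequalities are incompatible at any point where $P=1$. Such a point exists, since $P$ is continuous, $P(0+)=1/2$ and $P(\infty)=\infty$. Hence $S_4$ takes a negative value, and $T_0\notin L_3$.
\end{proof}

\subsection{Continuation in the index and a lower bound for $\delta\ge5$}\label{ss:pos}

\begin{lemma}\label{lem:five}
If $\nu=3/2$, then $S_3(t)>0$ for all $t>0$.
\end{lemma}

\begin{proof}
The positive zeros of $J_{3/2}$ are the positive roots of $\tan z=z$. The first three are $4.4934\ldots$, $7.7252\ldots$ and $10.9041\ldots$, and all gaps exceed $\pi$. In particular $2.95<r_2<2.96$ and $5.88<r_3<5.89$.

At $u=1.6$ consider
\[
S_2-S_1=\sum_{n\ge1}r_nu(r_nu-2)e^{-r_nu}.
\]
The first term is less than $-0.129$, the second is less than $0.115$, and the others add up to less than $0.007$. So $S_2<S_1$ there. By Proposition \ref{prop:ineq}(i) the ratio $S_2/S_1$ is nondecreasing, so $S_2<S_1$ for all $u\le1.6$. Proposition \ref{prop:ineq}(ii) now gives $S_3>0$ for $u\le1.6$. For $u\ge v_+$ the first term of $S_3$ is nonnegative and the others are positive.

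It remains to treat $1.6\le u<v_+$. Put $q_r(u)=g_3(ru)/|g_3(u)|$. Since $r_2u>9/2$,
\[
S_3\ge|g_3(u)|\big(q_{2.96}(u)+q_{5.89}(u)-1\big).
\]
From $g_3(v)=v(v-v_-)(v-v_+)e^{-v}$ we find
\[
\frac{q_r'(u)}{q_r(u)}=\Big(\frac1{u-v_+/r}+\frac1{v_+-u}\Big)-\Big(\frac1{u-v_-}-\frac1{u-v_-/r}\Big)-(r-1).
\]
For $r=2.96$ the first bracket is at least $4/(v_+-v_+/r)>2.3$ and the second is less than $0.15$. So $q_{2.96}$ increases on $[1.6,v_+)$. For $r=5.89$ and $u\le1.85$ the first bracket is less than $3$ and the second is positive. So $q_{5.89}$ decreases on $[1.6,1.85]$. Finally,
\[
q_{2.96}(1.6)>0.956,\qquad q_{5.89}(1.85)>0.053,\qquad q_{2.96}(1.85)>1.017 .
\]
The first two values give $S_3>0$ for $1.6\le u\le1.85$, and the third gives it for $1.85\le u<v_+$.
\end{proof}

\begin{proposition}\label{prop:pos}
If $\nu\ge3/2$, then $S_3(t)>0$ for all $t>0$.
\end{proposition}

\begin{proof}
Suppose that $\nu\ge3/2$ and $S_3(t)\le0$. Then $u<v_+$. By Proposition \ref{prop:ineq}(ii), $S_2(t)>S_1(t)$, and then part (i) gives $1/2<t\eta(t)\le u$. To summarize,
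\begin{equation}\label{eq:loc}
S_3(t)\le0\quad\Longrightarrow\quad S_2(t)>S_1(t)\ \text{ and }\ \tfrac12<u<v_+ .
\end{equation}

Assume that the proposition fails. The set of pairs $(\nu,u)$ with $\nu\ge3/2$ and $S_3\le0$ is a closed subset of $[3/2,\infty)\times[1/2,v_+]$. We choose a point of it with the smallest $\nu$, and let $t$ be the corresponding time. By Lemma \ref{lem:five}, $\nu>3/2$. For all indices in $[3/2,\nu)$ the function $S_3$ is positive, so for the index $\nu$ it is nonnegative. Consequently
\begin{equation}\label{eq:touch}
S_3(t)=0,\qquad S_4(t)=0,\qquad\frac{\partial S_3}{\partial\nu}(t)\le0 .
\end{equation}

Put $v_n=\lambda_nt$ and $W(v)=tV_\nu(v/t)$. By Lemma \ref{lem:flow}(i),
\[
\frac{\partial S_3}{\partial\nu}(t)=\sum_{n\ge1}W(v_n)g_3'(v_n).
\]
Termwise differentiation is allowed because, locally uniformly in $\nu$, $V_\nu$ grows at most linearly and $\lambda_n$ grows like $n^2$.

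Let $B+Av$ be the affine function which agrees with $W$ at $w_-$ and $w_+$. Since $W$ is strictly concave and $W(0)=0$, we have $B>0$. The difference $W(v)-B-Av$ is positive on $(w_-,w_+)$ and negative outside $[w_-,w_+]$. On $[1/2,\infty)$ it therefore has the same sign as $g_3'(v)$, and by \eqref{eq:loc} all $v_n$ lie in this half-line. Using the identities
\[
vg_3'(v)=-g_4(v),\qquad g_3'=g_0+3(g_2-g_1)-g_3,
\]
we obtain
\[
\frac{\partial S_3}{\partial\nu}(t)\ge\sum_{n\ge1}(B+Av_n)g_3'(v_n)=B\big[S_0+3(S_2-S_1)-S_3\big](t)-AS_4(t).
\]
Since $S_3(t)=S_4(t)=0$ and $S_2(t)>S_1(t)$, the right side is positive. This contradicts \eqref{eq:touch}.
\end{proof}

We collect the results on the classes $L_m$ in one statement.

\begin{theorem}\label{thm:urb}
Let $\delta_*$ be as in Theorem \ref{thm:sd}.
\begin{itemize}
\item If $0<\delta<\delta_*$, then $\tau_0^c\in L_0\setminus L_1$.
\item If $\delta_*\le\delta\le4$, then $\tau_0^c\in L_1\setminus L_2$.
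\item If $4<\delta<5$, then $\tau_0^c\in L_1\setminus L_3$.
\item If $\delta\ge5$, then $\tau_0^c\in L_2\setminus L_3$, and $\tau^c_\rho\in L_1$ for every $\rho\in[0,1)$.
\end{itemize}
Moreover, $\tau^c_\rho\notin L_3$ for all $\delta>0$ and $\rho\in[0,1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:sd}, $\tau^c_0\in L_0$. By Theorem \ref{thm:sd} and Lemma \ref{lem:crit}(iii), $\tau_0^c\in L_1$ exactly when $\delta\ge\delta_*$. The other assertions follow from Propositions \ref{prop:neg} and \ref{prop:pos} and Lemma \ref{lem:crit}.
\end{proof}

\begin{remark}
Numerical evaluation suggests that $\tau_0^c$ enters $L_2$ at a single critical dimension close to $4.7$. We have not proved this. The obstacle is that the proof of \eqref{eq:M5}, and hence of \eqref{eq:loc}, does not extend below $\delta=5$.
\end{remark}

\subsection{Application to exit times of Brownian motion from balls}\label{ss:bm}

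Let $\sigma$ be the exit time of a standard Brownian motion in $\mathbb R^d$, started at $b_0$, from the ball $\{|x|<c\}$, where $|b_0|<c$.

\begin{corollary}
\begin{enumerate}
\item[(i)] For $d\ge2$ the time $\sigma$ is self-decomposable for every $b_0$. For $d=1$ it is self-decomposable if and only if $|b_0|\le\rho_*(1)c$, where $0<\rho_*(1)<1$.
\item[(ii)] The time $\sigma$ is twice self-decomposable for every $b_0$ if and only if $d\ge5$.
\item[(iii)] For $b_0=0$ the time $\sigma$ is self-decomposable exactly once if $d=1$, exactly twice if $d=2,3,4$, and exactly three times if $d\ge5$.
\end{enumerate}
\end{corollary}

\begin{proof}
The norm of the Brownian motion is a Bessel process of dimension $d$, so $\sigma=\tau^c_\rho$ with $\rho=|b_0|/c$. Apply Theorems \ref{thm:sd} and \ref{thm:urb}, and for (ii) also Lemma \ref{lem:crit}(iii).
\end{proof}

\end{document}
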